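# Minimax Nonstationary Regret for Weakly Quasi-Convex Losses under a Variation Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing nonstationary regret bounds for $K$-weakly quasi-convex (quasar-convex) losses require the minimizers to move slowly. We ask what is possible when only the losses move slowly, with total sup-norm variation $W_T$ over $T$ rounds on the unit ball of $\mathbb R^d$. First, for stochastic two-point bandit feedback and $d\gtrsim\log T$, we show that the minimax regret is $\tilde\Theta(\min\{T,K(dW_T)^{1/3}T^{2/3}\})$. The upper bound comes from a sampling algorithm whose analysis never compares the minimizers of different rounds. Next, we show that under gradient feedback these losses are strictly harder than convex ones. Even with exact gradients and $K=W_T=1$, no sublinear bound is free of the dimension. With stochastic gradients in high dimensions, the minimax regret is $\tilde\Theta(Kd^{1/8}W_T^{1/4}T^{3/4})$ for Lipschitz losses and $\tilde\Theta(KW_T^{1/4}T^{3/4})$ for smooth losses, whenever these quantities are at most $T$. The convex rate is $W_T^{1/3}T^{2/3}$ in both cases.

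## 1 Introduction

Consider losses $f_t(x)=\mathbf E_\xi[F_t(x,\xi)]$, $t=1,\dots,T$, on the Euclidean unit ball $\mathcal X\subset\mathbb R^d$. A learner chooses points of $\mathcal X$, receives noisy local feedback, and is compared with the minimum of each $f_t$. We suppose that each loss is *$K$-weakly quasi-convex* ($K$-WQC): it has a minimizer $x_t^*$, called its center, such that

$$f_t(x)-f_t(x_t^*)\le K\langle\nabla f_t(x),x-x_t^*\rangle\qquad\text{for all }x\in\mathcal X.\tag{1}$$

The case $K=1$ is star-convexity.

Roy, Balasubramanian, Ghadimi and Mohapatra [RBGM19] work with two uncertainty sets. The set $\mathcal S_T$ bounds the path length $\sum_t\|x_t^*-x_{t+1}^*\|$. The set $\mathcal D_T$, due to [BGZ15], bounds the variation $\sum_t\|f_t-f_{t+1}\|_\infty$ by $W_T$. They control function values for $K$-WQC losses on $\mathcal S_T$, and stationarity measures for general losses on $\mathcal D_T$. This suggests our question: *what is the function-value regret of $K$-WQC losses on $\mathcal D_T$?*

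For convex losses, one restarts an algorithm with small stationary regret. This gives the optimal rate $W_T^{1/3}T^{2/3}$ with stochastic gradients [BGZ15], and $(dW_T)^{1/3}T^{2/3}$ with the two-point method of [Sha17]. The argument needs a gradient inequality toward one comparator throughout a block. Inequality (1) holds only toward the current center, which can jump while the loss barely changes.

The online results we know for this and related classes all use path length [GLZ18, RBGM19, PS24, LV24]. On $\mathcal D_T$, the bandit bound of [HMMR20] for arbitrary Lipschitz losses gives $T^{(d+3)/(d+4)}W_T^{1/(d+4)}$. For smooth losses and bounded iterates, (1) and the gradient-size bound of [RBGM19] give $K(dW_T)^{1/4}T^{3/4}$.

Our bandit algorithm is a version of the proximal sampler [LST21]. Implementing that sampler from stochastic value differences is due to [GLL22], and the Poisson acceptance rule is a standard device [BPR06]. Entropy dissipation yields stationarity guarantees for sampling in [BCE+22, CW26], and [CS24] derives isoperimetric inequalities from optimizability. Moving targets are tracked under log-concavity in [NR17] and under a log-Sobolev inequality in [XZZ26]. The tolerance of convex optimization to bounded perturbations is studied in [BLNR15, RL16]. Our new step is to bound the regret of a block by its entropy dissipation, using only the center of that block.

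**Our Contributions:** The rates are collected in Section 7.

- **Two-point feedback.** We prove regret $\tilde{\mathcal O}(K(dW_T)^{1/3}T^{2/3})$, without a Lipschitz gradient and without knowing $K$. For $d\gtrsim\log T$, a lower bound matches it in all of $K,d,W_T,T$.
- **Gradient feedback.** We determine the minimax regret in high dimensions, up to logarithms, for both Lipschitz and smooth losses. The exponent of $T$ is $3/4$.
- **The role of the dimension.** For fixed $K$ and up to logarithms, the regret becomes linear at $W_T\asymp T/d$ with two-point feedback. With gradients, exact or noisy, it becomes linear at $W_T\asymp T/\sqrt d$.

### 1.1 Motivating Application

Under suitable conditions, the population risks for learning linear dynamical systems [HMR18] and generalized linear models [PS24] are weakly quasi-convex. Suppose the data distribution drifts and the sample loss lies in $[0,1]$. Then $\|f_t-f_{t+1}\|_\infty$ is at most the total variation distance between consecutive distributions. There is no such bound on the movement of the minimizer in poorly identified directions. A model of slow drift therefore leads directly to $\mathcal D_T$.

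## 2 Preliminaries

We write $\mathcal P$ for the projection onto $\mathcal X$, $\|\cdot\|_\infty$ for the supremum over $\mathcal X$, and $\Delta_t=f_t-f_t(x_t^*)$. The symbols $c,C$ denote positive universal constants. The losses are fixed in advance, and the noise variables $\xi_t$ are independent. The radius and the Lipschitz constant are normalized to one.

**Assumption 2.1 ($K$-WQC).** Each $f_t$ is continuously differentiable and 1-Lipschitz on $\mathcal X$, and satisfies (1) with $K\ge1$.

**Assumption 2.2 (Two-point oracle).** The learner pulls $x_t,x_t'\in\mathcal X$ and observes $F_t(x_t,\xi_t)$ and $F_t(x_t',\xi_t)$. The function $F_t(\cdot,\xi_t)$ is almost surely 1-Lipschitz and has mean $f_t$.

**Assumption 2.3 (Gradient oracle).** The learner pulls $x_t\in\mathcal X$ and observes $F_t(x_t,\xi_t)$ and $\nabla F_t(x_t,\xi_t)$. Both are unbiased, and $\mathbf E\|\nabla F_t(x,\xi_t)\|^2\le1$ for all $x$.

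**Assumption 2.4 (Lipschitz gradient).** Each $\nabla f_t$ is 1-Lipschitz.

Assumption 2.1 is in force throughout. The others are used only where stated.

**Definition 2.1 ([BGZ15]).** For $1\le W_T\le T$, the set $\mathcal D_T$ consists of the sequences with $\sum_{t<T}\|f_t-f_{t+1}\|_\infty\le W_T$.

**Definition 2.2 (Expected Nonstationary Regret).** We set $\mathfrak R_{NS}=\mathbf E\sum_t[\Delta_t(x_t)+\Delta_t(x_t')]$ for the two-point oracle, and $\mathfrak R_{NS}=\mathbf E\sum_t\Delta_t(x_t)$ for the gradient oracle.

**Lemma 2.1 ([BLM13, Bal97]).** *If $g$ is a $\kappa$-Lipschitz function of a standard Gaussian vector, then $\mathbf Ee^{b(g-\mathbf Eg)}\le e^{b^2\kappa^2/2}$ and $\mathbf P(|g-\mathbf Eg|>b)\le2e^{-b^2/(2\kappa^2)}$ for $b\geq 0$. If $u$ is uniform on the unit sphere of a $k$-dimensional subspace, then $\mathbf P(|\langle u,x\rangle|>\tau\|x\|)\le2e^{-k\tau^2/2}$.*

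For a 1-Lipschitz function $f$ on $\mathcal X$, define the extension

$$\tilde f(y)=f(\mathcal Py)+2(\|y\|-1)_+,\qquad y\in\mathbb R^d .$$

It is 3-Lipschitz, it is evaluated by one pull in $\mathcal X$, and $\sup_{\mathbb R^d}|\tilde f-\tilde g|=\|f-g\|_\infty$. For $\rho=\|y\|>1$ and $x=y/\rho$,

$$\nabla\tilde f(y)=\rho^{-1}(I-xx^\top)\nabla f(x)+2x.\tag{2}$$

**Lemma 2.2.** *Let $f$ satisfy Assumption 2.1 with center $x^*$, and let $\Delta=f-f(x^*)$. Let $v(y)$ be the projection of $y-x^*$ onto the ball of radius 3 about the origin. For $\|y\|\ne1$,*

$$\langle\nabla\tilde f(y),y-x^*\rangle\ge\langle\nabla\tilde f(y),v(y)\rangle\ge\Delta(\mathcal Py)/K.$$

**Proof.** Inside $\mathcal X$ this is (1). Outside, (2) gives

$$\langle\nabla\tilde f(y),y-x^*\rangle=\frac{\langle\nabla f(x),x-x^*\rangle}{\rho}+\Big(2-\frac{\langle\nabla f(x),x\rangle}{\rho}\Big)(1-\langle x,x^*\rangle)+2(\rho-1).$$

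The middle term is nonnegative and $\Delta\le2$, so the sum is at least $(\rho^{-1}+\rho-1)\Delta(x)/K$. Finally, $\rho^{-1}+\rho-1\ge\max\{1,(\rho+1)/3\}\ge\max\{1,\|y-x^*\|/3\}$. ∎

## 3 Nonstationary Regret Bounds for Two-Point Feedback

Write $\gamma_z=\mathcal N(z,\nu^2I)$, and let $[b]_0^1$ denote the point of $[0,1]$ nearest to $b$.

**Algorithm 1: Bandit Proximal Sampler (BPS)**

**Input:** $n,\lambda,\nu$. Draw $y_1$ uniformly from $\mathcal X$. For each block $k=1,2,\dots$ of $2n$ rounds:

1. **Sample** $z_k\sim\mathcal N(y_k,\nu^2I)$.
2. **Run trials** while no candidate has been accepted and at most $n$ rounds of the block have been used. A trial proceeds as follows.
   - Draw a candidate $y\sim\gamma_{z_k}$ and an independent $N\sim\mathrm{Poisson}(1)$.
   - In each of the next $\min\{N,n\}$ rounds $t$, draw a fresh $y'\sim\gamma_{z_k}$ and pull $\mathcal Py,\mathcal Py'$. Toss a coin with heads probability $[\frac12+D_t]_0^1$, where $D_t=(\tilde F_t(y',\xi_t)-\tilde F_t(y,\xi_t))/\lambda$.
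   - After these rounds, accept $y$ if no coin showed tails.
3. **Update.** Let $y_{k+1}$ be the accepted candidate, or a fresh sample from $\gamma_{z_k}$ if there is none. Pull $\mathcal Pz_k$ twice in each remaining round of the block.

**Theorem 3.1.** *Let Assumption 2.2 hold and suppose $\alpha:=dW_T/T\le1$. Run Algorithm 1 with*

$$n=\lceil4\log(e/\alpha)\rceil,\qquad\lambda=\frac{(n^2\alpha)^{1/3}}{d},\qquad\nu=\frac{\lambda}{9\sqrt n}.$$

*For every sequence in $\mathcal D_T$,*

$$\mathfrak R_{NS}\le CK(dW_T)^{1/3}T^{2/3}\log^{2/3}\frac{eT}{dW_T}.$$

The proof uses three lemmas about a single block. Let $f$ be the first loss of the block, with $x^*,\Delta,v$ as in Lemma 2.2. Define the probability measures

$$\pi(dy)\propto e^{-\tilde f(y)/\lambda}dy,\qquad\pi_z(dy)\propto e^{-\tilde f(y)/\lambda}\gamma_z(dy).$$

If $Y\sim\pi$ and $Z\sim\mathcal N(Y,\nu^2I)$, then $\pi_z$ is the law of $Y$ given $Z=z$. Let $\mu(z)$ be its mean, and put $\kappa=3\nu/\lambda=1/(3\sqrt n)$.

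**Lemma 3.1.** *For all $z,b\in\mathbb R^d$,*

$$\Big\|\frac{d\pi_z}{d\gamma_z}\Big\|_{L^2(\gamma_z)}\le\frac98,\qquad \mathrm{KL}(\gamma_z\|\pi_z)\le\frac1{18},\qquad\log\mathbf E_{\pi_z}e^{\langle b,Y-\mu(z)\rangle}\le\nu^2\|b\|^2.$$

**Proof.** In standard Gaussian coordinates, $\tilde f/\lambda$ is $\kappa$-Lipschitz. Lemma 2.1 and Jensen's inequality bound the first two quantities by $e^{\kappa^2}$ and $\kappa^2/2$.

For a unit vector $w$, Cauchy–Schwarz gives $\mathbf E_{\pi_z}\langle w,Y-z\rangle^2\le\frac98\sqrt3\,\nu^2\le2\nu^2$. Hence every $\pi_z$ has covariance at most $2\nu^2I$. The third quantity and its gradient vanish at $b=0$, and its Hessian in $b$ is the covariance of $\pi_{z+\nu^2b}$. ∎

The next lemma is the only place in the proof where weak quasi-convexity is used.

**Lemma 3.2.** *Let $Y$ have any law, and let $Z=Y+\nu u$ with $u\sim\mathcal N(0,I)$ independent of $Y$. Put $\mathcal I=\mathbf E\,\mathrm{KL}(\mathrm{law}(Y|Z)\,\|\,\pi_Z)$. Then*

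$$\mathbf E\Delta(\mathcal PZ)\le K\big(2\lambda d+54\sqrt{n\mathcal I}\big).$$

**Proof.** Let $\phi=\langle Y-\mu(Z),v(Z)\rangle$. Apply the inequality $\mathbf E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbf E_Qe^g$ conditionally on $Z$. By Lemma 3.1 and $\|v\|\le3$, we get $b\,\mathbf E\phi\le\mathcal I+9b^2\nu^2$ for all $b>0$. Hence

$$\mathbf E\phi\le6\nu\sqrt{\mathcal I}.\tag{3}$$

We now bound $\mathbf E\phi$ from below. Since $v$ is 1-Lipschitz and $u$ is independent of $Y$,

$$\mathbf E\langle Y-Z,v(Z)\rangle=-\nu\,\mathbf E\langle u,v(Y+\nu u)-v(Y)\rangle\ge-\nu^2d.$$

Integration by parts gives $z-\mu(z)=(\nu^2/\lambda)\mathbf E_{\pi_z}\nabla\tilde f$. By Lemma 2.2 and the Lipschitz bounds, for almost every $y$,

$$\langle\nabla\tilde f(y),v(z)\rangle\ge\Delta(\mathcal Pz)/K-4\|y-z\|.$$

By Lemma 3.1, the $\pi_z$-mean of $4\|y-z\|$ is at most $\frac92\nu\sqrt d\le\lambda d$. Adding the two contributions,

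$$\mathbf E\phi\ge\frac{\nu^2}{\lambda}\Big(\frac{\mathbf E\Delta(\mathcal PZ)}K-2\lambda d\Big).$$

Combine this with (3) and $\lambda/\nu=9\sqrt n$. ∎

**Lemma 3.3.** *Suppose $\|f_t-f\|_\infty\le\delta$ throughout block $k$, and let $Q_z$ be the law of $y_{k+1}$ given $z_k=z$. Then*

$$\mathrm{KL}(Q_z\|\pi_z)\le30\delta/\lambda+50e^{-n/6}.$$

**Proof.** All function norms in this proof are in $L^2(\gamma_z)$. Put $g=\frac12+(\mathbf E_{\gamma_z}\tilde f-\tilde f)/\lambda$, so that $\pi_z\propto e^g\gamma_z$. Put $\hat g=[g]_0^1$.

*The coins.* Let $a_t(y)\in[0,1]$ be the probability of heads in round $t$ given the candidate $y$. Applying Lemma 2.1 to the pair $(y,y')$, conditionally on $\xi_t$, gives

$$\mathbf P(|D_t|>b)\le2e^{-b^2/(4\kappa^2)}.\tag{4}$$

Integrating, $\mathbf E(|D_t|-\frac12)_+^2\le8\kappa^2e^{-1/(16\kappa^2)}\le e^{-n/3}$. Also $|\mathbf E[\frac12+D_t\mid y]-g(y)|\le2\delta/\lambda$. Therefore

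$$\|a_t-g\|\le\zeta:=2\delta/\lambda+e^{-n/6}.$$

Since $a_t\in[0,1]$, both $|a_t-\hat g|$ and $|\hat g-g|$ are pointwise at most $|a_t-g|$.

*The time limit.* Let $\bar N$ be the sum of independent Poisson(1) variables up to the first zero. A geometric series gives $\mathbf E[1.2^{\bar N}]=(1+e-e^{1.2})^{-1}<3$. Hence $\mathbf P(N>n)\le\mathbf P(\bar N>n)\le3e^{-n/6}$. A trial with $N=0$ always accepts, so the probability that no candidate is accepted is also at most $3e^{-n/6}$.

*One trial.* A trial starting after round $j$ accepts $y$ with probability

$$\rho_j(y)=\mathbf E_N\prod_{i\le\min\{N,n\}}a_{j+i}(y)\in[e^{-1},1].$$

Compare this with $\mathbf E_N\hat g^N=e^{\hat g-1}$:

$$|\rho_j-e^{\hat g-1}|\le\mathbf P(N>n)+\sum_{i\le n}\mathbf P(N\ge i)\,|a_{j+i}-\hat g|.$$

Put $h_j=1+\log\rho_j$. The logarithm is $e$-Lipschitz on $[e^{-1},1]$ and $\mathbf EN=1$, so

$$\|h_j-g\|\le3e\cdot e^{-n/6}+(e+1)\zeta.$$

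The probability measure $Q^j\propto e^{h_j}\gamma_z$ has density at most $e$ relative to $\gamma_z$. By Cauchy–Schwarz and Lemma 3.1,

$$\mathrm{KL}(Q^j\|\pi_z)+\mathrm{KL}(\pi_z\|Q^j)=\int(h_j-g)\,d(Q^j-\pi_z)\le4\|h_j-g\|\le\frac{30\delta}\lambda+48e^{-n/6}.$$

Finally, $Q_z$ is a mixture of the $Q^j$ and $\gamma_z$, with weight at most $3e^{-n/6}$ on $\gamma_z$. Convexity of KL and Lemma 3.1 complete the proof. ∎

**Proof of Theorem 3.1.** If $n^2\alpha>1$, the claim follows from $\mathfrak R_{NS}\le4T$. Otherwise $\lambda d\le1$ and $T\ge n^2\ge2n$. Complete the last block by repeating $f_T$. The number of blocks is then $k_T\le T/n$.

Let $\pi^k$ be the measure $\pi$ of block $k$, and let $\delta_k$ be the sum of $\|f_t-f_{t+1}\|_\infty$ over that block. Put $H_k=\mathrm{KL}(\mathrm{law}(y_k)\|\pi^k)$. Let $\mathcal I_k$ be the quantity in Lemma 3.2 for $(Y,Z)=(y_k,z_k)$.

Apply the chain rule for KL to $(y_k,z_k)$ and to $(y_{k+1},z_k)$, both relative to $\pi^k(dy)\gamma_y(dz)$. Writing $H_k'=\mathrm{KL}(\mathrm{law}(z_k)\|\pi^k*\gamma_0)$, we obtain

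$$H_k=H_k'+\mathcal I_k,\qquad\mathrm{KL}(\mathrm{law}(y_{k+1})\|\pi^k)\le H_k'+\mathbf E\,\mathrm{KL}(Q_{z_k}\|\pi^k_{z_k}).$$

Moreover $|\log(d\pi^k/d\pi^{k+1})|\le2\delta_k/\lambda$. Together with Lemma 3.3, this gives

$$H_{k+1}\le H_k-\mathcal I_k+32\delta_k/\lambda+50e^{-n/6}.\tag{5}$$

To bound $H_1$, let $\omega$ be a standard exponential variable. Then

$$\frac1{\mathrm{vol}(\mathcal X)}\int e^{-2(\|y\|-1)_+/\lambda}dy=\mathbf E(1+\lambda\omega/2)^d\le\mathbf Ee^{\omega/2}=2.$$

Since $0\le\Delta_1\le2$, it follows that $H_1\le2/\lambda+\log2\le3/\lambda$. Summing (5) yields

$$\sum_k\mathcal I_k\le35W_T/\lambda+50k_Te^{-n/6}.$$

The start and length of a trial are independent of its candidate, given $z_k$. So in any fixed round, each pulled point is either $\mathcal Pz_k$ or the projection of a sample from $\gamma_{z_k}$. By Lemma 3.2, its expected regret is at most $K(2\lambda d+54\sqrt{n\mathcal I_k})+\nu\sqrt d+2\delta_k$.

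Summing over the $4n$ pulls of each block and using Cauchy–Schwarz,

$$\mathfrak R_{NS}\le CK\Big(\lambda dT+n\sqrt{TW_T/\lambda}+T\sqrt n\,e^{-n/12}+nW_T\Big).$$

Each of the four terms is at most $T(n^2\alpha)^{1/3}$. ∎

**Remark 1.** The potential $H_k$ depends on the loss only through its values, which is why jumps of the center cost nothing. The usual potential $\|x_t-x_t^*\|^2$ pays for every jump.

## 4 Lower Bounds for Two-Point Feedback

### 4.1 A Family of Hard Losses

We hide a descent direction $\theta$ by tilting the loss toward decoy directions on a thin slab. Replacing the decoys moves the center a long way but changes the values very little.

Fix $\ell>0$ and three continuously differentiable functions of one variable:

- $\psi$, with $\psi(0)=0$ and $\psi'(b)=[2-|b|/\ell]_0^1$. It is the identity on $[-\ell,\ell]$, and both $|\psi(b)|$ and $|b\psi'(b)-\psi(b)|$ are at most $2\ell$.
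- $q$, with $q(0)=0$ and $q'(b)=[b]_0^1$. It is convex and nonnegative, and $q(b)\ge b-\frac12$ with equality for $b\ge1$.
- $S$, equal to 1 on $(-\infty,1]$, equal to 0 on $[2,\infty)$, and cubic in between. It satisfies $-2\le S'\le0$, and $S'$ is 6-Lipschitz.

Let $u_1,\dots,u_m,u_{m+1}=\theta$ be orthogonal vectors with $\|\theta\|=1$. Let $x^*\in\mathcal X$ satisfy $\langle u_i,x^*\rangle=a>0$ for all $i$, and assume $\beta:=10m\ell/a\le1$. Let $A\ge0$ be convex and continuously differentiable, with $A(x^*)=0$. For $\epsilon>0$, define

$$\Lambda(x)=\langle\theta,x\rangle+\sum_{i=1}^m\psi(\langle u_i-u_{i+1},x\rangle),\qquad B=4-\frac{5\Lambda}a,\qquad s(x)=\frac{5\langle\theta,x\rangle}a,$$

$$f=\epsilon\Big[A+q(B-A)+\frac{K-1}2S(s)\Big].\tag{6}$$

**Lemma 4.1.**

1. *We have $f\ge0=f(x^*)$, and $f$ satisfies (1) with center $x^*$.*
2. *If $s(x)\le1$, then $f(x)\ge K\epsilon/2$.*
3. *Changing $u_1,\dots,u_m$ and replacing $A$ by $A'$ changes $f$ by at most $\epsilon(2\beta+\|A-A'\|_\infty)$.*
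4. *We have $\|\nabla B\|\le5\sqrt{m+1}\max_i\|u_i\|/a$ and $\|\nabla f\|\le\epsilon(\|\nabla A\|+\|\nabla B\|+5(K-1)/a)$.*
5. *If $|\langle u_i,x\rangle|\le\ell/2$ for all $i>k$, then the value and gradient of $\Lambda$ at $x$ equal those of*

$$\Lambda_k(x)=\langle u_{k+1},x\rangle+\sum_{i\le k}\psi(\langle u_i-u_{i+1},x\rangle).$$

**Proof.** Write $Dh=\langle\nabla h(x),x-x^*\rangle$ and $\Phi=A+q(B-A)$. The bounds on $\psi$ give

$$|B-(4-s)|\le\beta,\qquad|\langle\nabla\Lambda,x\rangle-\Lambda|\le2m\ell.\tag{7}$$

Each $u_i-u_{i+1}$ is orthogonal to $x^*$, so $\langle\nabla\Lambda,x^*\rangle=a$. Hence $DB\ge B+1-\beta\ge B$. Convexity gives $DA\ge A$. With $q'=q'(B-A)$,

$$D\Phi=(1-q')DA+q'DB\ge A+q'\cdot(B-A)\ge\Phi\geq 0.$$

Where $s\le2$, we have $\Phi\ge B-\frac12\ge\frac12$, which proves part 2. It also shows that $\Phi\ge S(s)/2$ everywhere. Since $D[S(s)]=S'(s)(s-5)\ge0$, we obtain $K\,Df\ge K\epsilon\Phi\ge f$. Finally $B(x^*)=-1$ and $s(x^*)=5$, so $f(x^*)=0$. This proves part 1.

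The map $(A,B)\mapsto\Phi$ has nonnegative partial derivatives that sum to one. With (7), this gives part 3. It also gives part 4, because $\nabla\Lambda$ is a combination of the $u_i$ with coefficients in $[-1,1]$. For part 5, the terms with $i>k$ are linear and telescope. ∎

### 4.2 The Minimax Rate

**Theorem 4.1.** *Let $d\ge C\log(2T)$. For every algorithm, there are a sequence in $\mathcal D_T$ and an oracle satisfying Assumption 2.2 such that*

$$\mathfrak R_{NS}\ge c\min\{T,\;K(dW_T)^{1/3}T^{2/3}\}.$$

**Proof.** Take orthogonal subspaces $V_1,V_2$ of dimension $d'=\lfloor d/2\rfloor$. For a small constant $c_0$, set

$$\epsilon=\min\Big\{\frac1{90K},\Big(\frac{c_0dW_T}{2T}\Big)^{1/3}\Big\},\qquad n=\lceil c_0d/\epsilon^2\rceil.$$

*The instance.* Draw $\theta$ once, uniformly from the unit sphere of $V_1$. For each epoch of $n$ rounds, draw an independent $u\sim\mathcal N(0,I_{V_2}/d')$. Replace it by a fixed unit vector of $V_2$ if $\|u\|\notin[\frac12,2]$. Use (6) with

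$$m=1,\quad u_1=u,\quad A=0,\quad a=\tfrac13,\quad\ell=\tfrac1{30},\quad x^*=\tfrac13(\theta+u/\|u\|^2).$$

Then $\beta=1$. By Lemma 4.1, $\|\nabla f_t\|\le45K\epsilon\le\frac12$, and the variation is at most $2\epsilon T/n\le W_T$. The oracle is

$$F_t(x,\xi_t)=f_t(x)+\tfrac14\langle\xi_t,x\rangle\mathbf 1\{\|\xi_t\|\le2\},\qquad\xi_t\sim\mathcal N(0,I_{V_2}/d').$$

It satisfies Assumption 2.2.

*A surrogate game.* Call a pull $x$ *blind* if $|\langle\theta,x\rangle|$ and $|\langle u,x\rangle|$ are both at most $1/60$. Such a pull has regret at least $K\epsilon/2$. If no replacement or truncation has occurred, its feedback is

$$\epsilon(3+K/2)+\langle\xi_t/4-15\epsilon u,x\rangle.\tag{8}$$

In the surrogate game, every pull is answered by (8) with the unmodified Gaussian vectors. The two games agree until the first replacement, truncation or non-blind pull. It therefore suffices to bound the probabilities of these events in the surrogate game.

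Each replacement or truncation has probability at most $Ce^{-cd}$. The pulls are independent of $\theta$, so by Lemma 2.1 the same bound holds for the event $|\langle\theta,x\rangle|>1/60$.

*The posterior of $u$.* Given the history before any round, the current $u$ is Gaussian on $V_2$, with some mean $\mu$ and covariance $\Sigma$. Here

$$\Sigma^{-1}=d'\Big(I+(60\epsilon)^2\sum_jP_j\Big),$$

where $j$ ranges over the earlier rounds of the epoch and each $P_j$ is an orthogonal projection of rank at most two. Thus $d'\Sigma\preceq I$ and $\mathrm{tr}(I-d'\Sigma)\le2n(60\epsilon)^2$. A Gaussian integral gives

$$\mathbf E\big[e^{d'\|u\|^2/4}\mid\text{history}\big]\ge\det(I-d'\Sigma/2)^{-1/2}e^{d'\|\mu\|^2/4}\ge2^{d'/2}e^{-n(60\epsilon)^2}e^{d'\|\mu\|^2/4}.$$

The left side has mean $2^{d'/2}$. Hence $\mathbf Ee^{d'\|\mu\|^2/4}\le e^{3600c_0d+1}$. For small $c_0$, Markov's inequality gives $\mathbf P(\|\mu\|>1/120)\le Ce^{-cd}$.

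Given the history and the pull $x$, the variable $\langle u-\mu,x\rangle$ is centered Gaussian with variance at most $1/d'$. Therefore $\mathbf P(|\langle u,x\rangle|>1/60)\le Ce^{-cd}$.

By a union bound, all pulls in the true game are blind with probability at least $1-CTe^{-cd}\ge\frac12$. The regret averaged over the random sequence is thus at least $K\epsilon T/2$, and some fixed sequence attains this bound. ∎

## 5 Nonstationary Regret Bounds for Gradient Feedback

### 5.1 Upper Bounds

We use gradient descent with Gaussian smoothing [DBW12, NS17]. Smoothing makes gradients stable under small changes in value, so one center can serve for a whole block.

**Algorithm 2: Smoothed Online Gradient Descent (SOGD)**

**Input:** $\eta,\nu$. Set $z_1=0$. For $t=1,\dots,T$:

1. **Sample** $y_t\sim\mathcal N(z_t,\nu^2I)$ and pull $x_t=\mathcal Py_t$.
2. **Set** $G_t=\nabla F_t(x_t,\xi_t)$ if $y_t\in\mathcal X$. Otherwise compute $G_t=\nabla\tilde F_t(y_t,\xi_t)$ from (2).
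3. **Update** $z_{t+1}=\mathcal P(z_t-\eta G_t)$.

**Theorem 5.1.** *Under Assumption 2.3, Algorithm 2 satisfies the following for every sequence in $\mathcal D_T$.*

*(a) With $\eta=(\sqrt d\,W_T/T)^{1/4}$ and $\nu=\eta/\sqrt d$, we have $\mathfrak R_{NS}\le CKd^{1/8}W_T^{1/4}T^{3/4}$.*

*(b) Under Assumption 2.4, with $\eta=(W_T/T)^{1/4}$ and $\nu=0$, we have $\mathfrak R_{NS}\le CKW_T^{1/4}T^{3/4}$.*

**Proof.** We may assume $\eta\le1$. Split the rounds into blocks of length $n=\lceil\eta^{-2}\rceil$. Since $\eta\ge T^{-1/4}$, there are at most $2T\eta^2$ blocks. Consider one block, with first round $t_0$, center $x^*=x_{t_0}^*$ and variation $\delta$. By (2), $\mathbf E\|G_t\|^2\le5$. Telescoping $\|z_t-x^*\|^2$ over the block gives

$$\sum_t\mathbf E\langle G_t,z_t-x^*\rangle\le2/\eta+5\eta n/2\le7/\eta.\tag{9}$$

(a) Let $g_t(z)=\mathbf E\nabla\tilde f_t(z+\nu u)=\nu^{-1}\mathbf E[\tilde f_t(z+\nu u)u]$, where $u\sim\mathcal N(0,I)$. The second expression shows that $\|g_t-g_{t_0}\|\le\delta/\nu$. Applying Lemma 2.2 to $f_{t_0}$,

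$$\mathbf E\Delta_t(x_t)\le K\big(\mathbf E\langle G_t,z_t-x^*\rangle+3\nu\sqrt d+2\delta/\nu\big)+2\delta.$$

Summing and using (9), we get $\mathfrak R_{NS}\le CK(\eta T+\sqrt d\,W_T/\eta^3)$.

(b) Let $h=f_{t_0}-f_t$. Taylor's inequality between $z_t$ and $z_t+\eta(x^*-z_t)$ gives $|\langle\nabla h(z_t),z_t-x^*\rangle|\le2\delta/\eta+4\eta$. This quantity replaces $3\nu\sqrt d+2\delta/\nu$ above, so $\mathfrak R_{NS}\le CK(\eta T+W_T/\eta^3)$. ∎

### 5.2 Lower Bounds

Let $\mathcal L=\log(2dT)$.

**Theorem 5.2.** *In each case below, for every algorithm there are a sequence in $\mathcal D_T$ and an oracle satisfying Assumption 2.3 with the stated regret.*

*(a) If $d\ge C\mathcal L^4$, then*

$$\mathfrak R_{NS}\ge c\mathcal L^{-2}\min\big\{T,\;Kd^{1/8}W_T^{1/4}T^{3/4},\;Kd^{1/4}W_T^{1/3}T^{2/3}\big\}.$$

*The third term can be dropped when $d\ge(T/W_T)^{2/3}$.*

*(b) If $d\ge C\mathcal L^5\sqrt{T/W_T}$, then, for losses that also satisfy Assumption 2.4,*

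$$\mathfrak R_{NS}\ge c\mathcal L^{-2}\min\{T,\;KW_T^{1/4}T^{3/4}\}.$$

*(c) If $W_T\ge CT\sqrt{\mathcal L/d}$, then $\mathfrak R_{NS}\ge T/40$, even with $K=1$ and exact values and gradients.*

The proof combines the family (6) with three known ideas: randomly oriented chains that are revealed one vector at a time [CDHS20], a Bernoulli oracle that slows this process [ACD+23], and a wall function that makes distant queries uninformative [BJL+19].

**Proof.** Take $V_1,V_2,d',\theta$ as in Theorem 4.1, and put $\tau=\sqrt{4\log(8dT)/d'}$.

**(a)** Set

$$\epsilon=c\mathcal L^{-2}\min\big\{1/K,\;(\sqrt d\,W_T/T)^{1/4},\;(d^{3/4}W_T/T)^{1/3}\big\},$$

$$m=\lceil\log(128T)\rceil,\qquad a=(m+1)^{-1/2},\qquad r=\max\{4\epsilon,d^{-1/4}\},\qquad\ell=16r\tau,$$

$$p=(44m\epsilon)^2,\qquad n=\lceil1/p\rceil,\qquad J=\lfloor d'/(2m)\rfloor.$$

For small $c$ and large $C$, we have $44Km\epsilon\le1$, $160m\tau\le a$, $\tau\le ar$ and $J\ge1$. In particular $p\le1$ and $\beta\le r\le1$.

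*The losses.* An epoch consists of $n$ rounds, and a phase consists of $J$ epochs. For each phase, draw an independent uniformly random orthonormal system of $Jm$ vectors in $V_2$. Each epoch takes its own $m$ of these vectors as $u_1,\dots,u_m$, and has center $x^*=a\sum_{i\le m+1}u_i$.

Let $\mathcal U$ consist of $\theta$ and all $Jm$ vectors of the phase. Define

$$\mathcal C=\{g:\|g\|\le1,\ |\langle g,u\rangle|\le\tau\text{ for all }u\in\mathcal U\},$$

$$M(x)=\max_{g\in\mathcal C}\Big\{\frac{\langle g,x\rangle}r-\frac{\|g\|^2}2\Big\},\qquad A=q(M-1).$$

The function $M$ is convex and continuously differentiable, and $r\nabla M(x)$ is the unique maximizer. Hence $A$ is convex, $\|\nabla A\|\le1/r$, and $0\le A\le1/r$ on $\mathcal X$. Also $M(x^*)\le\tau/(ar)\le1$, so $A(x^*)=0$. Let $f_t$ be given by (6).

There are at most $Tp$ changes of epoch and $Tp/J$ changes of phase. By Lemma 4.1 and $r\ge d^{-1/4}$, the variation is at most

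$$Tp\epsilon\Big(2\beta+\frac1{rJ}\Big)\le C\mathcal L^4\,\frac{T\epsilon^3r}{\sqrt d}\le W_T.$$

*The oracle.* Define $\bar B$ and $\bar f_t$ by replacing $\Lambda$ with $\bar\Lambda=\langle\theta,x\rangle-\psi(\langle\theta,x\rangle)$. Let

$$F_t(\cdot,\xi_t)=\bar f_t+\frac{\xi_t}p(f_t-\bar f_t),\qquad\xi_t\sim\mathrm{Bernoulli}(p).$$

We have $\|\nabla\bar f_t\|\le\epsilon(1/r+5K/a)\le\frac12$. Since $q'$ is 1-Lipschitz and $|B-\bar B|\le2\beta$,

$$\|\nabla f_t-\nabla\bar f_t\|\le\epsilon(\|\nabla B\|+\|\nabla\bar B\|+2\beta/r)\le22m\epsilon.$$

Thus $\mathbf E\|\nabla F_t\|^2\le\frac12+2(22m\epsilon)^2/p=1$. By Jensen's inequality, $f_t$ is 1-Lipschitz.

*Blind pulls.* Call a round with $\xi_t=1$ a success. Since $np\le2$, an epoch has more than $m$ successes with probability at most $e^{2(e-1)-m}\le1/(4T)$. Condition on a noise sequence for which this never happens. Such sequences have total probability at least $3/4$.

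Say that the $k$th success of an epoch *exposes* its vector $u_k$. Let $\mathcal E$ be the set of vectors exposed in the current phase before the current round. Let $x^\perp$ be the component of $x$ orthogonal to $\mathcal E$. Call $x$ *blind* if

$$|\langle u,x\rangle|\le\tau\|x^\perp\|\qquad\text{for all }u\in\mathcal U\setminus\mathcal E.$$

We claim that the feedback at a blind pull is determined by $x$, $\xi_t$ and the vectors exposed up to and including that round. We check the three terms of (6) in turn.

First, $|s(x)|\le5\tau/a<1$, so $S(s)=1$ and $S'(s)=0$.

Second, consider the maximization defining $M(x)$ with the constraints from $\mathcal U\setminus\mathcal E$ removed. By uniqueness and rotational symmetry, its maximizer lies in the span of $\mathcal E$ and $x^\perp$. It has norm at most one, so blindness implies that it satisfies the removed constraints. Hence $A(x)$ and $\nabla A(x)$ are determined by $\mathcal E$ and $x$.

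Third, for the term $q(B-A)$ there are two cases.

- If $\|x^\perp\|\ge8r$, the feasible choice $g=x^\perp/\|x^\perp\|$ gives $M(x)\ge15/2$, so $A(x)\ge6$. Both $B(x)$ and $\bar B(x)$ are at most $4+|s|+\beta\le6$. The term and its gradient therefore vanish in both $f_t$ and $\bar f_t$.
- If $\|x^\perp\|<8r$, every unexposed vector has inner product at most $\ell/2$ with $x$ in absolute value. Then $\bar\Lambda$ and its gradient vanish at $x$. If the epoch has had $k$ earlier successes, Lemma 4.1 lets us replace $\Lambda$ by $\Lambda_k$. This function is needed only when $\xi_t=1$, in which case $u_{k+1}$ is exposed.

This proves the claim.

*A surrogate game.* Answer every pull, blind or not, by the formulas just obtained. This game agrees with the true one until the first non-blind pull. In the surrogate game, $x_t$ depends only on previously exposed vectors and the learner's own randomness.

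Given these, each $u\in\mathcal U\setminus\mathcal E$ is uniform on the sphere of a subspace that is orthogonal to $\mathcal E$ and has dimension at least $d'/2$. By Lemma 2.1, some pull is non-blind with probability at most $2dTe^{-d'\tau^2/4}=1/4$.

So all pulls are blind with probability at least $1/2$. By Lemma 4.1, the regret averaged over the random sequence is at least $K\epsilon T/4$.

**(b)** The class grows with $K$, so we may assume $K\le(T/W_T)^{1/4}$. Repeat the construction with

$$A=0,\qquad\epsilon=c\mathcal L^{-2}(W_T/T)^{1/4},\qquad\ell=40\epsilon/a.$$

Then $K\epsilon\le c\mathcal L^{-2}$ and $\beta=400m(m+1)\epsilon\le1$. The oracle bounds still hold. The variation is at most $2Tp\epsilon\beta\le C\mathcal L^4T\epsilon^4\le W_T$.

Since $\sum_i\langle u_i-u_{i+1},x\rangle^2\le4\|x\|^2$, the gradient of $\Lambda$ is $(4/\ell)$-Lipschitz. The Lipschitz constant of $\nabla f_t$ is therefore at most

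$$\epsilon\Big(\frac{20}{a\ell}+25(m+1)^2+75K(m+1)\Big)\le1.$$

The condition on $d$ gives $\tau\le\ell/2$. So every blind pull has $|s|<1$ and is handled by the second case above. The same argument gives regret at least $K\epsilon T/4$.

**(c)** Use (6) with $K=m=1$, $A=0$, $a=1/\sqrt2$, $\ell=2\tau$ and $\epsilon=1/10$. Draw a fresh uniform unit vector $u_1\in V_2$ in every round, and set $F_t=f_t$. These losses are 1-Lipschitz. The hypothesis and $W_T\le T$ give $\beta\le1$, and the variation is at most $6\tau T\le W_T$.

In the surrogate game that uses $\Lambda_0$ in place of $\Lambda$, each pull is independent of $\theta$ and of the current $u_1$. With probability at least $1/2$, all the corresponding inner products are at most $\tau$ in absolute value. On this event the two games coincide, and each round has regret at least $1/20$. ∎

**Remark 2.** In each of our constructions, $\theta$ minimizes every $f_t$, because $s(\theta)\ge5$, $B(\theta)\le0$ and $A(\theta)=0$. The lower bounds therefore hold for stationary regret as well. They also show that path-length bounds for $K$-WQC losses must refer to the centers in (1): a fixed common minimizer is not enough.

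## 6 Discussion

Under a variation budget and two-point feedback, weakly quasi-convex losses admit the rate known for convex losses, multiplied by a necessary factor $K$ and a logarithm. Under gradient feedback the two classes separate, both in the exponent of $T$ and in the role of the dimension.

Several questions remain open.

1. Our bounds for gradient feedback do not match below the dimension thresholds in Theorem 5.2.
2. Both algorithms are tuned using $W_T$.
3. Lemma 2.2 uses the geometry of the ball, and we have not treated general convex domains.
4. Theorem 5.2(a,b) uses noise with a bounded second moment. Almost surely bounded gradients may allow better rates.

## 7 A Summary of Regret Bounds

All rates are for $\mathcal D_T$ and are capped at $T$. Logarithmic factors are omitted from the rates and the conditions.

| Feedback and losses | Convex upper bound | $K$-WQC regret | Matching lower bound |
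|---|---|---|---|
| Two-point, Lipschitz | $(dW_T)^{1/3}T^{2/3}$ | $K(dW_T)^{1/3}T^{2/3}$ (Theorem 3.1) | $d$ at least logarithmic in $T$ (Theorem 4.1) |
| Stochastic gradient, Lipschitz | $W_T^{1/3}T^{2/3}$ | $Kd^{1/8}W_T^{1/4}T^{3/4}$ (Theorem 5.1a) | $d\gtrsim(T/W_T)^{2/3}$ (Theorem 5.2a) |
| Stochastic gradient, smooth | $W_T^{1/3}T^{2/3}$ | $KW_T^{1/4}T^{3/4}$ (Theorem 5.1b) | $d\gtrsim(T/W_T)^{1/2}$ (Theorem 5.2b) |
| Exact gradient, Lipschitz | $W_T^{1/3}T^{2/3}$ | $T$ | $d\gtrsim(T/W_T)^2$ (Theorem 5.2c) |
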